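# A Polynomial Cycle Canceling Algorithm for Multicommodity Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a deterministic scaling algorithm that solves the minimum cost multicommodity flow problem with integer data exactly, in weakly polynomial time. The algorithm lowers a barrier function by sending flow around cycles and around stored sums of cycles, and it rounds the last flow by continued fractions. It solves no system of linear equations. When many augmentations occur at one value of the scaling parameter, it stores the net change in flow as a new compound cycle and doubles the parameter. On an explicit family of networks, both our algorithm without compound cycles and the penalty algorithm of Schneur and Orlin need exponentially many augmentations.

## 1. Introduction

In a multicommodity flow problem, several kinds of traffic compete for the arc capacities of one network. The model is basic in transportation and communication (Ahuja, Magnanti and Orlin [1993]). With a single commodity, the problem can be solved in polynomial time by scaling (Edmonds and Karp [1972]) or by canceling negative cycles (Goldberg and Tarjan [1989]). With two commodities, it is already as hard as general linear programming (Itai [1978]; Ding, Kyng and Zhang [2022]).

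The problem is therefore usually solved exactly by linear programming methods, which factor or update matrices. See Tardos [1986] for a strongly polynomial bound and van den Brand and Zhang [2023] for a recent interior point method. Algorithms built from shortest paths and single commodity flows, such as those of Leighton et al. [1995] and Garg and Könemann [2007], take time polynomial in $1/\varepsilon$ to reach accuracy $\varepsilon$. For $K$ commodities and $m$ arcs, Chen, Graur and Sidford [2025] reduced this time to $Km^{1+o(1)}/\varepsilon$. The linearly convergent methods of Liu [2021] and of Cole, Hertrich, Tao and Végh [2024] have bounds that grow polynomially with a condition measure of the instance. Circuit augmentation schemes make polynomially many steps, but they leave the choice of each circuit to an oracle that solves a linear program or a harder problem (De Loera, Hemmecke and Lee [2015]; Dadush, Koh, Natura and Végh [2022]).

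Schneur and Orlin [1995] set out to carry scaling and cycle canceling over to many commodities. Their algorithm sends $\delta$ units around cycles that lower a penalty function, and halves $\delta$ when no such cycle remains. Their bound on the number of cycles in a phase is proportional to $1/\delta$, so it doubles from phase to phase. To save search time, their code also keeps a collection of cycles that were useful earlier. About half of their augmentations came from this collection.

In this paper we show that a stored collection can make cycle canceling polynomial, provided that it may contain *sums* of earlier augmentations. A long run of augmentations at one scale means that the commodities are taking turns to advance along a direction that none of them can follow alone. Our algorithm stores the net change in flow as a *compound cycle* and doubles the scaling parameter. Compound cycles are then priced and canceled like ordinary cycles, and they become parts of later compound cycles.

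For a network with $n$ nodes and integer data, let $N=(K+1)(m+2n)$. On the network extended by artificial arcs, the algorithm comes within $\varepsilon$ of the optimal cost after $O(N^{3/2}L(N+L))$ augmentations. Here $L$ is the logarithm of $N/\varepsilon$ times the largest data. One run with suitable costs, followed by continued fraction rounding, solves the original problem exactly in polynomial time. We know of no earlier polynomial bound for a deterministic method that moves only along cycles and sums of its own earlier moves.

The proof attaches a volume to the collection. This volume is at most 1, it starts at no less than $2^{-O(NL)}$, and on average it doubles with each stored compound cycle. The algorithm never computes it.

The bound is weakly polynomial, and it is larger than the bounds for interior point methods. We also replace the exterior penalty of Schneur and Orlin by a logarithmic barrier. Our claim concerns what cycle canceling can achieve in the worst case, and we report no computational tests.

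Section 2 describes the algorithm and its sources. Section 3 gives the optimality conditions, and Section 4 proves the polynomial bounds. Section 5 gives the exponential lower bounds. Section 6 extends the main argument to convex minimization and summarizes the results.

## 2. The Scaling Algorithm for the Barrier Problem

Consider a directed network with $n$ nodes, $m$ arcs and no loops. Commodity $k$ has an integer supply $b_i^k$ at node $i$, and its supplies sum to zero. Arc $a$ has a positive integer capacity $u_a$ and an integer unit cost $c_a^k$, of either sign, for each commodity. With a slack variable $s_a$ for each arc, the problem [MM] is:

$$
\begin{aligned}
\text{Min}\quad &\sum_{a}\sum_{k}c_a^kx_a^k\\
\text{s.t.}\quad &\sum_{a\text{ leaves }i}x_a^k-\sum_{a\text{ enters }i}x_a^k=b_i^k &&\forall i,k\\
&\sum_k x_a^k+s_a=u_a &&\forall a\\
&x_a^k\ge0,\quad s_a\ge 0 &&\forall a,k.
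\end{aligned}
$$

Let $D$ be the largest capacity or absolute supply, and put
$$N=(K+1)(m+2n),\qquad U=4N^3D.$$
The *extended network* has one more node $0$, with no supply. It also has *artificial arcs* $(0,i)$ and $(i,0)$ of capacity $U$ for every original node $i$.

A flow in the extended network has $N$ variables, counting the slacks. We write them as one vector $x=(x_1,\dots,x_N)$ and let $P$ be the polytope of feasible vectors. Every variable lies in $[0,U]$. The *extended problem* is to minimize $c\cdot x$ over $P$, where $c$ is any integer vector with entries at most $C\ge1$ in absolute value. In Section 4.3 we choose $c$ so that the extended problem solves [MM].

A *circulation* is a vector $q\in\mathbb R^N$ that can be added to a flow without violating the equality constraints. One unit of a commodity sent around a cycle is a circulation, when the slacks are changed by the opposite amounts. Each commodity has the following *basic cycles*:

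* for each original arc $(i,i')$, the cycle that uses $(0,i)$ and $(i,i')$ forward and $(0,i')$ backward;
* for each original node $i$, the cycle formed by $(0,i)$ and $(i,0)$.

There are $d=K(m+n)$ basic cycles. Each has at most six nonzero entries, all equal to $\pm1$. Each also has its *own variable*, the flow of its commodity on $(i,i')$ or on $(i,0)$, at which all other basic cycles vanish. Every circulation $q$ is a unique combination of basic cycles, and the coefficients are the entries of $q$ at these own variables.

For $\rho>0$, the barrier problem is to minimize
$$f_\rho(x)=\rho\,c\cdot x-\sum_{j=1}^N\ln x_j$$
over the positive vectors in $P$. At a positive flow $x$, define the marginal costs and a norm by
$$g_j=\rho c_j-\frac1{x_j},\qquad \|h\|_x^2=\sum_j\frac{h_j^2}{x_j^2}.$$
We call a circulation $h$ *$\Delta$-improving* at $x$ if
$$|h_j|\le x_j/2\ \text{ for all }j,\qquad\text{and}\qquad g\cdot h+\|h\|_x^2\le-\Delta. \tag{1}$$
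The first condition plays the part of a residual capacity. The second says that a sum of rational arc costs is sufficiently negative. Since $-\ln(1+t)\le -t+t^2$ for $|t|\le1/2$, sending a $\Delta$-improving circulation keeps $x$ positive and lowers $f_\rho$ by at least $\Delta$.

We state the two main theorems here and prove them in Section 4. They refer to algorithm CCS below.

**Theorem 1:**

*Let $0<\varepsilon\le1$ and $L=\log(NCD/\varepsilon)$. Algorithm CCS returns a flow in $P$ whose cost is within $\varepsilon$ of the minimum of the extended problem. It makes $O(N^{3/2}L(N+L))$ augmentations and stores $O(N^{3/2}L)$ compound cycles. Its running time in the bit model is polynomial in $N$ and $L$.*

**Theorem 2:**

*Suppose that the costs of [MM] are at most $C\ge 1$ in absolute value. One run of CCS, followed by rounding each variable by continued fractions, finds an optimal solution of [MM] or shows that none is feasible. The run makes $O\big(N^{3/2}(N^2+\log(CD))^2\big)$ augmentations, and the total time is polynomial in the size of the input.*

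**CCS:** Compound Cycle Scaling.

```
begin
  x := x⁰;  ρ := ρ₀;  Q := the set of basic cycles;
  repeat                                              {one phase}
    Δ := 1;  y := x;  t := 0;
    while some basic cycle q has |g·q| > 1/(64NU) do
      if δq is Δ-improving for some q in ±Q and some δ = 2^i, i integer
      then begin
        x := x + δq;  t := t + 1;                     {augment}
        if t = W then begin
          add the compound cycle x − y to Q;
          Δ := 2Δ;  t := 0                            {double}
        end
      end
      else begin
        Δ := Δ/2;  y := x;  t := 0                    {halve}
      end;
    if ρ ≥ 2N/ε then return x;
    ρ := (1 + θ)ρ
end
```

The marginal costs $g$ always refer to the current $x$ and $\rho$. The checkpoint $y$ is reset when $\Delta$ is halved, but not when it is doubled.

**Initial solution:**
For each variable $j$ of an arc $a$ of the extended network, let $\omega_j=u_a/(K+1)$. The vector $\omega$ divides each capacity equally among the commodities and the slack. We obtain $x^0$ from $\omega$ by changing the flows on the arcs $(0,i)$, and their slacks, so that all supplies are met. Each flow changes by at most $(m+1)D$ and each slack by at most $ND$. Since $\omega_j\ge4N^2D$ on artificial arcs,
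$$\left|x_j^0/\omega_j-1\right|\le\frac1{4N}\qquad\text{and}\qquad x_j^0\ge\frac1N\qquad\text{for all }j. \tag{2}$$

**Parameter setting:**
We take $W=500d$ and $\rho_0=1/(16NCU)$. We let $\theta$ be the largest power of $1/2$ with $\theta\le1/(4\sqrt N)$.

**Choice of cycles:**
For a fixed $q$, the cost in (1) is a convex quadratic function of $\delta$, and $\delta$ is confined to an interval. It is enough to test the two powers of 2 nearest to the minimizer on that interval. Any improving member of $\pm Q$ may be chosen. One may also use any other simple cycle of one commodity with a $\Delta$-improving multiple $\delta=2^i$, found for example by a label correcting search. The analysis needs only that $\Delta$ is never halved while a member of $\pm Q$ can be used.

Several ingredients come from earlier work. Canceling cycles against a logarithmic barrier is due to Wallacher and Zimmermann [1992], and it underlies the single commodity algorithm of Chen et al. [2022]. The schedule for $\rho$ is that of short step interior point methods (Renegar [1988]; Gonzaga [1989]). Searching along the net change of earlier steps goes back to Hooke and Jeeves [1961] and to Powell [1964], who also judged a set of directions by a determinant. Those two papers give no polynomial bound.

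The closest precedent for our analysis is Dunagan and Harvey [2007]. They show that the conjugate gradient method either makes progress or finds a way to improve a preconditioner. Rescaling algorithms for linear programming rest on a similar alternative (Chubanov [2015]; Dadush, Végh and Zambelli [2020]). These methods maintain a matrix or a projection. The randomized method of Bertsimas and Vempala [2004] learns the shape of the feasible region from random samples. In CCS the collection does the work of a preconditioner, but a matrix appears only in the proof.

## 3. Optimality Conditions

The polytope $P$ is bounded and contains a positive vector. Hence $f_\rho$ has a unique minimizer $z=z(\rho)$, which we call the *center*. Write
$$\operatorname{gap}_\rho(x)=f_\rho(x)-f_\rho(z),\qquad \varphi(r)=r-1-\ln r\ge0.$$
At the center, every circulation has zero marginal cost. Therefore
$$\rho\,c\cdot(w-z)=\sum_j\left(\frac{w_j}{z_j}-1\right)\qquad\text{for all }w\in P. \tag{3}$$
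It follows that $\operatorname{gap}_\rho(x)=\sum_j\varphi(x_j/z_j)$.

**Lemma 1:**

*If $\operatorname{gap}_\rho(x)\le1/8$, then*

*a) $z_j/2\le x_j\le2z_j$ for all $j$;*

*b) $c\cdot x\le\min_{w\in P}c\cdot w+2N/\rho$;*

*c) $z_j\ge 1/\big(N^2(1+\rho CU)\big)$ for all $j$.*

**Proof:**

a) The function $\varphi$ exceeds $1/8$ outside $[1/2,2]$.

b) By (3) and part (a), $\rho\,c\cdot(x-z)\le N$. By (3) again, $\rho\,c\cdot(z-w)\le N$ for every $w\in P$.

c) Equation (3) with $w=x^0$ gives $\sum_jx_j^0/z_j\le N+\rho NCU$. Now use $x_j^0\ge1/N$. ∎

**Lemma 2:**

*We have $\operatorname{gap}_\rho(x)\le1/8$ throughout every phase, and $\operatorname{gap}_\rho(x)\le1/64$ at the end of every phase. Corresponding variables of the centers of two consecutive phases differ by a factor of at most 4.*

**Proof:**

Every $w\in P$ satisfies $\sum_jw_j/\omega_j=N$. For positive $w$ this gives
$$-\sum_j\ln(w_j/\omega_j)=\sum_j\varphi(w_j/\omega_j)\ge0.$$
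At $w=x^0$ this sum is at most $1/(16N)$, by (2) and the inequality $\varphi(1+t)\le t^2$ for $|t|\le 1/2$. Also $\rho_0\,c\cdot(x^0-w)\le1/16$ for every $w\in P$. So the first phase starts with a gap of at most $1/8$. Augmentations only lower the gap.

At the end of a phase, convexity gives $\operatorname{gap}_\rho(x)\le g\cdot(x-z)$. The circulation $x-z$ is a combination of $d\le N$ basic cycles with coefficients at most $U$ in absolute value. The stopping rule therefore gives a gap of at most $1/64$.

Now let $\rho'=(1+\theta)\rho$. For a positive $w\in P$ with $r_j=w_j/z_j$, equation (3) gives
$$f_{\rho'}(w)-f_{\rho'}(z)=\sum_j\big[\varphi(r_j)+\theta(r_j-1)\big].$$
Each term is at least $\ln(1+\theta)-\theta\ge-\theta^2/2$. When $w$ is the last flow $x$ of the phase, we have $r_j\le2$, and so
$$\theta(r_j-1)\le\theta^2+(r_j-1)^2/4\le\theta^2+\varphi(r_j).$$
Consequently
$$\operatorname{gap}_{\rho'}(x)\le2\operatorname{gap}_\rho(x)+\tfrac32N\theta^2\le\tfrac1{32}+\tfrac3{32}=\tfrac18 .$$
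By Lemma 1(a), this $x$ is within a factor of 2 of both centers. ∎

The next lemma describes the flow at a moment when $\Delta$ is halved.

**Lemma 3:**

*Let $\Delta\le1/8$ and let $q\neq0$ be a circulation. If no vector $\pm2^iq$ is $\Delta$-improving at $x$, then*
$$(g\cdot q)^2\le\tfrac{16}3\,\Delta\,\|q\|_x^2 .$$

**Proof:**

Let $\sigma=|g\cdot q|/\|q\|_x$. We may assume that $\sigma>0$, and we put $s=\min(\sigma,1)$. Choose $h=\pm2^iq$ with $g\cdot h<0$ and with $r=\|h\|_x$ in $(s/4,s/2]$. Then $|h_j|\le x_j/2$ for all $j$, and
$$g\cdot h+\|h\|_x^2\le-r(s-r)\le-\tfrac3{16}s^2.$$
Since $h$ is not $\Delta$-improving, $3s^2/16<\Delta\le1/8$. Thus $s<1$, and so $s=\sigma$. ∎

## 4. The Volume of the Collection and Performance Analysis

Section 4.1 shows that storing compound cycles makes measurable progress. Section 4.2 counts the augmentations, and Section 4.3 obtains exact solutions.

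### 4.1 The volume of the collection

For a circulation $q$, let $\hat q\in\mathbb R^d$ be its coefficients in the basic cycles. For a positive flow $z$, let $H_z$ be the positive definite matrix with $\|q\|_z^2=\hat q^{\,T}H_z\hat q$. Given a probability vector $\pi$ on the collection $Q$, put
$$S(\pi)=d\sum_{q\in Q}\pi_q\frac{\hat q\,\hat q^{\,T}}{\|q\|_z^2},\qquad\text{and define}\qquad \Psi(Q,z)=\max_\pi\ \ln\det\big(H_zS(\pi)\big).$$
We call $e^{\Psi}$ the *volume* of $Q$ at $z$. It is large when the members of $Q$ point in all directions, as measured by the norm at $z$. This is the determinant criterion of optimal experimental design. Adding a member to $Q$ cannot decrease it.

**Lemma 4:**

*Suppose that $Q$ contains the basic cycles.*

*a) $\Psi(Q,z)\le0$.*

*b) $\Psi(Q,z)\ge-d\ln\big(6U^2/\min_jz_j^2\big)$.*

*c) If corresponding variables of $z$ and $z'$ differ by a factor of at most 4, then $\Psi(Q,z')\ge\Psi(Q,z)-6d$.*

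**Proof:**

a) The eigenvalues of $H_zS(\pi)$ are nonnegative and sum to $d$. Their product is at most 1.

b) Let $\pi$ be uniform on the basic cycles. Then $S(\pi)$ is diagonal, with entries at least $\min_jz_j^2/6$. Each entry of $\hat q$ is also an entry of $q$, so $H_z\succeq I/U^2$.

c) Keep $\pi$ fixed. In passing from $z$ to $z'$, each of the matrices $H$ and $S(\pi)$ is at least $1/16$ of its former value in the semidefinite order. The loss is at most $2d\ln16<6d$. ∎

The next lemma is the rank one step used by Khachiyan [1996] to round polytopes.

**Lemma 5:**

*Let $\alpha,\beta>0$. Suppose that a vector $g$ satisfies $|g\cdot q|\le\alpha\|q\|_z$ for all $q\in Q$, and that $|g\cdot w|\ge\beta\|w\|_z$ for a circulation $w\ne0$. Then*
$$\Psi(Q\cup\{w\},z)\ge\Psi(Q,z)+\ln\frac{\beta^2}{e\,d\,\alpha^2}.$$

**Proof:**

Let $S=S(\pi)$ attain $\Psi(Q,z)$, and let $v=\hat w/\|w\|_z$. Define $\hat g\in\mathbb R^d$ by $\hat g\cdot\hat q=g\cdot q$. Then $\hat g^TS\hat g\le d\alpha^2$. By the Cauchy–Schwarz inequality,
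$$\beta^2\le(\hat g\cdot v)^2\le(\hat g^TS\hat g)(v^TS^{-1}v).$$
Hence $v^TS^{-1}v\ge\beta^2/(d\alpha^2)$.

Give $w$ the weight $1/d$ and multiply the other weights by $1-1/d$. The new matrix is $(1-1/d)S+vv^T$. Its determinant is at least
$$(1-1/d)^{d-1}\,(v^TS^{-1}v)\det S,$$
and $(1-1/d)^{d-1}\ge1/e$. ∎

A *round* begins just after $\Delta$ is halved, and it lasts until the next halving or the end of the phase. A phase starts with $\Delta=1$ and a gap of at most $1/8$, so no augmentation precedes its first halving. Thus every augmentation belongs to a round.

**Lemma 6:**

*Let $z$ be the center of the current phase. By the time a round has stored $k\ge1$ compound cycles, $\Psi(Q,z)$ has increased by at least $k\ln2$ since the start of that round.*

**Proof:**

Let $y$ be the flow at the start of the round, and let $g$ be the marginal costs at $y$. Let $Q_0$ and $\Delta_0$ be the collection and the scaling parameter at that time. Let $w=x-y$ be the $k$-th compound cycle of the round.

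The $W$ augmentations before $w$ was stored were made with $\Delta=2^{k-1}\Delta_0$. The decrease $A=f_\rho(y)-f_\rho(x)$ therefore satisfies
$$2^{k-1}W\Delta_0\le A\le1/8 .$$
In particular $2\Delta_0\le1/8$.

No member of $\pm Q_0$ had a $2\Delta_0$-improving multiple $2^i$ at $y$. Apply Lemma 3, and use $\|q\|_y\le2\|q\|_z$ from Lemma 1(a). We get
$$(g\cdot q)^2\le43\,\Delta_0\,\|q\|_z^2\qquad\text{for all }q\in Q_0. \tag{4}$$

On the segment from $y$ to $x$, variable $j$ is at most $2z_j$. The second derivative of $f_\rho$ along $w$ is thus at least $\|w\|_z^2/4$, and
$$f_\rho(x)\ge f_\rho(y)+g\cdot w+\tfrac18\|w\|_z^2 .$$
It follows that
$$-g\cdot w\ \ge\ A+\tfrac18\|w\|_z^2\ \ge\ \sqrt{A/2}\ \|w\|_z. \tag{5}$$

By (4) and (5), Lemma 5 applies to $Q_0$ with $\alpha^2=43\Delta_0$ and $\beta^2=A/2\ge2^kW\Delta_0/4$. Since $W=500d$ and $172e<500$,
$$\frac{\beta^2}{e\,d\,\alpha^2}\ge\frac{2^kW}{172\,e\,d}\ge2^k .$$
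The current collection contains $Q_0\cup\{w\}$, which proves the lemma. ∎

### 4.2 Worst case computational analysis

**Proof of Theorem 1:**

The parameter $\rho$ grows from $\rho_0$ to at most $4N/\varepsilon$, by the factor $1+\theta$ in each phase. The number of phases is therefore $J=O(\sqrt N\,L)$. By Lemmas 1 and 2, every variable of every iterate and every center is at least $2^{-O(L)}$. The counts below hold for every finite initial part of the run, so they also prove termination.

*Doublings.* By Lemma 4(b), the initial value of $\Psi$ is at least $-O(dL)$. By Lemmas 2 and 4(c), moving to the next center lowers $\Psi$ by at most $6d$. By Lemma 6, the doublings raise it by at least $\ln2$ each, when counted round by round. Since $\Psi\le0$, the number of doublings is
$$O(dL+dJ)=O(N^{3/2}L).$$
This is also the number of compound cycles.

*Halvings.* Suppose that a value $\Delta\le1/8$ is halved. Some basic cycle $q$ has $|g\cdot q|>1/(64NU)$, and $\|q\|_x^2\le6/\min_jx_j^2$. Lemma 3 gives $\Delta\ge2^{-O(L)}$. Each phase starts with $\Delta=1$, so its halvings exceed its doublings by $O(L)$ at most. The total number of halvings is $O(N^{3/2}L+\sqrt N L^2)$.

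*Augmentations.* At most $W=O(N)$ augmentations follow a change of $\Delta$ before the next change or the end of the phase. Their total number is $O(N^{3/2}L(N+L))$.

*Accuracy.* At termination $\rho\ge2N/\varepsilon$, and Lemma 1(b) gives the stated bound on the cost.

*Size of the numbers.* An augmentation $\delta q$ satisfies $\delta|g\cdot q|\ge\Delta\ge2^{-O(L)}$. We have $|g_j|\le2^{O(L)}$ and $|q_j|\le U$, so $\delta\ge2^{-O(L)}$. Suppose that at some time $x$, $y$ and all members of $Q$ are integer multiples of $2^{-b}/(K+1)$. Then all flows up to the storage of the next compound cycle, and that cycle itself, are integer multiples of $2^{-b-O(L)}/(K+1)$. Initially $b=0$, so $b=O(N^{3/2}L^2)$ throughout. The parameter $\rho$ has $O(J\log N+L)$ bits. Each iteration tests (1) in rational arithmetic for polynomially many vectors. The running time is therefore polynomial. ∎

### 4.3 Exact solutions

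We use standard facts about rational polyhedra and continued fractions (Schrijver [1986]).

**Proof of Theorem 2:**

Each column of the constraint matrix of $P$ has at most three nonzero entries, all $\pm1$. By Hadamard's inequality, every subdeterminant is at most $\Gamma=2^N$ in absolute value. By Cramer's rule, the variables of each vertex of $P$ have a common denominator at most $\Gamma$. Likewise, each edge of $P$ has an integer direction with entries at most $\Gamma$ in absolute value.

Let $c$ be the cost vector of [MM], extended by zeros. Let $c^{\rm art}$ equal 1 for the flows on artificial arcs and 0 elsewhere. Let $x^*$ be the vertex of $P$ that lexicographically minimizes
$$(c^{\rm art}\cdot x,\ c\cdot x,\ x_1,\dots,x_N).$$
Problem [MM] is feasible if and only if $c^{\rm art}\cdot x^*=0$. In that case $x^*$ restricts to an optimal solution.

Define integer costs by
$$\tilde c_j=(2\Gamma)^N\big[(NC\Gamma+1)\,c_j^{\rm art}+c_j\big]+(2\Gamma)^{N-j}.$$
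Let $q$ be an integer direction, as above, of an edge leaving $x^*$. The first nonzero term of $(c^{\rm art}\cdot q,\ c\cdot q,\ q_1,\dots,q_N)$ is at least 1. Since $|c\cdot q|\le NC\Gamma$ and $|q_j|\le\Gamma$, this term outweighs all later terms in $\tilde c\cdot q$. Thus $\tilde c\cdot q>0$, and $x^*$ is the unique minimizer of $\tilde c$. Every other vertex costs at least $1/\Gamma^2$ more.

Run CCS with the costs $\tilde c$ and with $\varepsilon=1/(4\Gamma^4U)$. Then $L=O(N^2+\log(CD))$, and Theorem 1 gives the stated bounds. Write the output $x$ as a convex combination of vertices. The vertices other than $x^*$ have total weight at most $\Gamma^2\varepsilon$. Hence
$$|x_j-x_j^*|\le\Gamma^2\varepsilon U=\frac1{4\Gamma^2}\qquad\text{for all }j.$$
So $x_j^*$ is the only fraction with denominator at most $\Gamma$ that lies this close to $x_j$. The continued fraction expansion of $x_j$ finds it in polynomial time. ∎

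## 5. Networks That Require Compound Cycles

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Fix $\ell\ge3$ and put $B=F_\ell^2$. The network $G_\ell$ contains node-disjoint arcs $a_i,a_i'$ for $1\le i\le\ell+2$, and $p_i,\bar p_i$ for $1\le i\le\ell$.

For each $i\le\ell$ there are two commodities, $i$ and $i'$. Each has demand $B$, its own source and sink, and two routes:

| Commodity | First route | Second route |
|---|---|---|
| $i$ | $a_i,\ p_i$ | $a_{i+1},\ a_{i+2},\ \bar p_i$ |
| $i'$ | $a'_i,\ p_i$ | $a'_{i+1},\ a'_{i+2},\ \bar p_i$ |

We add exactly the connecting arcs that these routes need. The network is acyclic and has $O(\ell)$ arcs.

Arc $a_1$ has capacity $B-1$, and $a_1'$ has capacity 1. The arcs $a_2,\dots,a_\ell$, the arc $a_2'$, and all $p_i$ and $\bar p_i$ have capacity $B$. Every other arc has capacity $2B$. Commodity $i$ pays nothing on its first route, and commodity $i'$ pays nothing on its second route. All other unit costs are 1.

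Let $v_i$ be the flow of commodity $i$ on $\bar p_i$, and let $v_i'$ be the flow of commodity $i'$ on $p_i$. Define
$$r_1=v_1-1,\qquad r_2=v_2-v_1,\qquad r_i=v_i-v_{i-1}-v_{i-2}\quad(i\ge3),$$
and define $r_i'$ from $v'$ in the same way. Solving the recurrence gives $v_\ell=F_\ell+\sum_ir_iF_{\ell+1-i}$. Since $F_1+\dots+F_\ell\le3F_\ell$,
$$|v_\ell-F_\ell|\le3F_\ell\max_i|r_i|. \tag{6}$$
The instance is feasible, as one sees by using the listed routes with $v_i=v_i'=F_i$.

**Lemma 7:**

*Suppose that a nonnegative flow in $G_\ell$ meets all demands and exceeds no capacity by more than $E$. Then $|v_i-v_i'|\le E$ and $|r_i|\le4E$ for all $i\le\ell$.*

**Proof:**

Every source-to-sink path of commodity $i$ or $i'$ uses exactly one of $p_i$ and $\bar p_i$. It then uses all the listed arcs of the corresponding route. So $p_i$ carries $B-v_i+v_i'$ units and $\bar p_i$ carries $B+v_i-v_i'$ units. This gives the first claim.

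The load minus the capacity is at least $-r_i$ on $a_i$, and at least $r_i'$ on $a_i'$. Hence $-E\le r_i\le r_i'+3E\le4E$. ∎

Write $e_a(x)$ for the amount by which $x$ exceeds the capacity of arc $a$. The algorithm of Schneur and Orlin starts from the flow that uses shortest paths. It lowers $c\cdot x+\rho\sum_ae_a(x)^2$ along single cycles, while $\rho$ increases. Part (a) below covers that algorithm, with any step sizes and any nondecreasing schedule for $\rho$.

**Theorem 3:**

*a) Consider a sequence of nonnegative flows in $G_\ell$ that meet all demands, starting from the shortest path flow. Suppose that no step increases $c\cdot x+\rho\sum_ae_a(x)^2$, where $\rho>0$ may grow between steps. Suppose also that each step either reroutes a single commodity in any way, or adds a real multiple of an integer circulation with entries at most $M\ge1$ in absolute value. Then at least $F_\ell/(16M)$ steps are needed to reduce the largest excess to $1/24$.*

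*b) Run CCS on the extension of $G_\ell$, with costs $c^{\rm art}$ and $\varepsilon=1$, but never store a compound cycle. Even if it may use every simple cycle of every commodity, it makes $\Omega(F_\ell/\ell^4)$ augmentations.*

The data have $O(\ell)$ bits. By Theorem 1, the unmodified algorithm makes polynomially many augmentations in the setting of part (b).

**Proof:**

a) The first flow has $v=v'=0$ and cost 0. Its only excess is one unit on $a_1$. The quantity $c\cdot x/\rho+\sum_ae_a(x)^2$ starts at 1, and it increases neither in a step nor when $\rho$ grows. So Lemma 7 holds with $E=1$ throughout.

Rerouting one commodity leaves $v_\ell$ or $v_\ell'$ fixed, and so it changes $v_\ell$ by at most 2. Now consider a step $\delta q$ with $q$ integral, and let $i$ be the least index for which $v_i$ changes. Then $r_i$ changes by at least $|\delta|$. Hence $|\delta|\le8$, and $v_\ell$ changes by at most $8M$.

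When the largest excess is at most $1/24$, Lemma 7 and (6) give $v_\ell\ge F_\ell/2$. The bound follows.

b) Here $N=O(\ell^2)$ and the optimal cost is 0. Lemmas 1 and 2 still hold, since they do not depend on the collection.

Let $x\in P$ have cost at most $E$. Decompose it into paths and cycles, and note that every cycle passes through node $0$. Delete the paths and cycles through node $0$, whose total value is at most $E$, and send the missing demand along first routes. This gives a flow in $G_\ell$ with excess at most $E$, and it changes each $v_i$ by at most $E$. By Lemma 7, the flow $x$ satisfies $|r_i|\le7E$.

Next define a flow $w$ that uses the listed routes with $v_i=v_i'=F_\ell F_i$, except that commodity $1'$ bypasses $a_1'$ through node $0$. Then $w\in P$, its cost is $2F_\ell$, and it has $v_\ell=B$.

Consider the first phase with $\rho\ge1/F_\ell$. In this phase $\rho\le2/F_\ell$, so (3) gives $\sum_jw_j/z_j\le N+4\le2N$. By Lemma 1(a), the flows of this phase have $v_\ell\ge B/(4N)$. From this phase on, Lemma 1(b) bounds the cost by $E=2NF_\ell$. As in part (a), an augmentation along a simple cycle then changes $v_\ell$ by at most $14E=28NF_\ell$.

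The final flow has cost at most 1, so (6) gives $v_\ell\le22F_\ell$. The number of augmentations is at least
$$\frac{F_\ell^2/(4N)-22F_\ell}{28NF_\ell}=\Omega(F_\ell/N^2).\qquad∎$$

Part (a) also shows that sums of a few cycles do not help a penalty descent method of this type. To finish in polynomially many steps, it needs circulations with exponentially large multiplicities. CCS can build such circulations because each compound cycle may be made from earlier ones.

## 6. Extensions and Summary

Memory can be traded for augmentations. Suppose that all compound cycles are discarded at the end of each phase. Applying Lemma 4(b) to each phase separately shows that the collection then has $O(NL)$ members at all times, and that the algorithm makes $O(N^{5/2}L^2)$ augmentations.

The storage rule is not tied to networks. Applied to coordinate search, it makes the conditioning of the coordinates enter the bound only through a logarithm.

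**Theorem 4:**

*Let $f$ be differentiable on $\mathbb R^d$, with $d\ge2$. Suppose that for all $x$ and $h$,*
$$\tfrac12h^THh\ \le\ f(x+h)-f(x)-\nabla f(x)\cdot h\ \le\ \tfrac\kappa2h^THh,$$
*where $\kappa$ is known and $H$ is an unknown positive definite matrix with condition number $\chi$. Run the inner loop of CCS without its stopping test, with the following changes:*

* *$Q$ is initially the set of unit vectors, and $W=\lceil15\kappa d\rceil$;*
* *$\Delta$ starts at a value $\Delta_1>f(x)-\min f$;*
* *a step is $\Delta$-improving if it lowers $f$ by at least $\Delta$.*

*Then, for $0<\varepsilon\le\Delta_1$, we have $f(x)-\min f\le\varepsilon$ after $O\big(\kappa d\,[\,d\log(2\chi)+\log(\kappa\Delta_1/\varepsilon)]\big)$ steps.*

**Proof:**

Define $\Psi$ with the fixed norm $\|h\|^2=h^THh$. Initially $\Psi\ge-d\ln\chi$, and always $\Psi\le0$.

Let $\sigma=|\nabla f(x)\cdot q|/\|q\|$. A step along $\pm q$ with length in $(\sigma/2\kappa,\ \sigma/\kappa]$ lowers $f$ by at least $3\sigma^2/(8\kappa)$. So whenever $\Delta$ is halved, every $q\in Q$ has $\sigma^2\le8\kappa\Delta/3$. The proof of Lemma 6 now applies with $\alpha^2=16\kappa\Delta_0/3$ and $\beta^2=2A$, because $45>16e$. Hence there are at most $d\log_2\chi$ doublings.

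When $\Delta$ is halved, the bound on $\sigma$ for the unit vectors gives
$$f(x)-\min f\le\tfrac12\nabla f(x)^TH^{-1}\nabla f(x)\le\tfrac43\kappa d\chi\Delta .$$
Thus $\Delta\ge3\varepsilon/(8\kappa d\chi)$ as long as the error exceeds $\varepsilon$. This bounds the number of halvings. At most $W$ steps occur between changes of $\Delta$. ∎

We have shown that scaling and cycle canceling solve the multicommodity flow problem in polynomial time once the algorithm remembers sums of its own augmentations. The scaling parameter may move up as well as down, and each upward move is paid for by an increase in the volume of the collection. On the networks of Section 5, storing compound cycles reduces an exponential number of augmentations to a polynomial one.

Two questions remain open. We do not know whether the number of augmentations can be made independent of the sizes of the costs and capacities. We also do not know whether compound cycles give a polynomial bound with the original quadratic penalty in place of the barrier.
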